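# A Short Proof that the Equilibrium Genetic Algorithm Solves $MAX_{0s1s}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Juels states that the stochastic equilibrium genetic algorithm (EGA), started at a uniformly random point of $[\frac12-\epsilon,\frac12+\epsilon]^n$, finds an optimum of the non-linear function $MAX_{0s1s}$ in time $O(n^{3+\epsilon})$ with constant probability. We give a short, self-contained proof, valid for every fixed $0<\epsilon\le\frac12$. The five lemmas at the center of the original argument are replaced by one, which follows from a symmetry of binary tournaments and the Cauchy–Schwarz inequality. With the same initialization and a sample size of order $n^2\log n$, the proof shows that $O(n^{5/2}\log^2 n)$ function evaluations suffice for constant success probability.

**Key words:** equilibrium genetic algorithm, estimation-of-distribution algorithm, tournament selection, TwoMax, running time

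## 1 Introduction

The equilibrium genetic algorithm of Juels [6, 7] models a population so thoroughly crossed over that its bits are independent. In current terminology, its stochastic version is the univariate marginal distribution algorithm [8] with binary tournament selection and no borders on the frequencies. The main theorem of [7] (Theorem 3, restated as Theorem 10) concerns the function $MAX_{0s1s}$, now usually called TwoMax. It asserts that from a random start near the center of the hypercube, the algorithm finds an optimum in time $O(n^{3+\epsilon})$ with probability $\Omega(1)$.

The difficulty is that the function has two opposite slopes. One must show that a lead of order $\sqrt n$ on one slope is enough for selection to push *every* bit in that direction. Lemmas 5–9 of [7] do this by studying the shape of the distribution of the number of 1s in a sample. They give a tail bound, unimodality, a pointwise bound in the tail, a two-case estimate of four quadratic sums, and an expression for the effect of selection in terms of those sums. We know of no later proof of the theorem.

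Our proof needs nothing about the shape of that distribution. The outcome of a tournament is a product of two signs. One depends on the sum of the contestants and the other on their difference, and given the sum, the difference is a simple random walk. A single application of the Cauchy–Schwarz inequality then bounds the influence of the wrong slope. The variance of the population cancels from this bound, so there are no cases to distinguish.

The overall plan is that of [7]: obtain a head start from the Central Limit Theorem, show that each bit rises in expectation, and control the sampling error one step at a time. Conditioning on the positions where two samples differ, so that a central binomial coefficient appears, is a device used for OneMax by Friedrich, Kötzing, Krejca, and Sutton [5, Lemma 8]. Related analyses of binary tournaments on that linear function are due to Droste [4], to Neumann, Sudholt, and Witt [9], and to Sudholt and Witt [10]. Doerr [3], studying jump functions, points out an obstacle to extending such estimates: the size of a step is not independent of the event that it goes the wrong way. What we add is the factorization and the variance cancellation, which deal with this dependence for $MAX_{0s1s}$. We use no result of these papers in the proof.

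Sections 2 and 3 recall the deterministic and stochastic EGA and bound the sampling error. Section 4 proves the theorem, and section 5 contains some closing remarks.

## 2 The deterministic EGA

An *equilibrium point* is a vector $\mathbf w\in[0,1]^n$. A sample from $\mathbf w$ is a bitstring with independent bits, the $i$th of which equals 1 with probability $w_i$. We write $\|\mathbf w\|=\sum_i w_i$, and likewise for bitstrings.

Let $f$ be the objective function. A *binary tournament* takes two independent samples and keeps the fitter one. Ties are settled by a fair coin, as in [7, eqn. 6]. Let $F_i(\mathbf w)$ be the probability that the winner has a 1 in position $i$. The *deterministic EGA* iterates the map $F=(F_1,\ldots,F_n)$.

Fix $i$. Draw $x$ and $x'$ independently from $\mathbf w$, then force $x_i=1$ and $x'_i=0$. With the convention $\operatorname{sgn}0=0$, put
$$\beta_i=E[\operatorname{sgn}(f(x)-f(x'))].$$
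In a tournament, both contestants have a 1 in position $i$ with probability $w_i^2$. Exactly one does with probability $2w_i(1-w_i)$, and that one then wins with probability $(1+\beta_i)/2$. Hence
$$F_i(\mathbf w)=w_i+\beta_i\,w_i(1-w_i). \tag{1}$$

## 3 The stochastic EGA

### 3.1 Description of the algorithm

The *stochastic EGA* has an even sample size $S$. In one iteration it draws $S$ independent samples from its current point $\mathbf y$, pairs them at random for $S/2$ tournaments, and moves to the average $\mathbf y'$ of the winners. The winners are independent, so given $\mathbf y$, the count $\frac S2y_i'$ is binomial with parameters $S/2$ and $F_i(\mathbf y)$. As in [7], *time* means the number of function evaluations, which is $S$ per iteration.

### 3.2 How much of the expected gain survives sampling?

We use the following standard bound; see, e.g., [1, Chapter 2].

**Theorem (Bernstein's inequality).** *If $B$ is binomial with parameters $m$ and $p$, and $\delta>0$, then*
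$$Pr[B/m\le p-\delta]\le\exp\left(-\frac{m\delta^2}{2p(1-p)+2\delta/3}\right).$$

**Lemma 1** *Let $0<\gamma\le\frac12$ and $0<u<1$. If $y_i\ge u$ and $F_i(\mathbf y)\ge y_i+2\gamma y_i(1-y_i)$, then*
$$Pr[\,y_i'<u+\gamma u(1-u)\,]\le e^{-S\gamma^2u(1-u)/10}.$$

**Proof.** Put $v=u(1-u)$ and $p=u+2\gamma v$. The map $z\mapsto z+2\gamma z(1-z)$ is increasing on $[0,1]$, so $F_i(\mathbf y)\ge p$. Lowering the parameter of the binomial from $F_i(\mathbf y)$ to $p$ can only increase the probability in question. Since $u\le p\le2u$, we have $p(1-p)\le2v$. Apply Bernstein's inequality with $m=S/2$ and $\delta=\gamma v$; the denominator is at most $5v$. $\square$

## 4 The $MAX_{0s1s}$ problem

From now on the objective function is
$$f(x)=MAX_{0s1s}(x)=\max\{\|x\|,\,n-\|x\|\}=\tfrac n2+\left|\,\|x\|-\tfrac n2\,\right|.$$
Its optima are the all-zeros string $\vec0$ and the all-ones string $\vec1$.

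### 4.1 Sketch of proof

With constant probability, the initial point has $\|\mathbf y^0\|\ge\frac n2+3\sqrt n$. We show that a lead of this order makes every $\beta_i$ at least $1/(5\sqrt n)$. By Lemma 1, the odds $y_i/(1-y_i)$ then grow by a factor of $1+\Omega(1/\sqrt n)$ per iteration until $y_i$ reaches $1-\frac1n$. This growth also preserves the lead. The result is the following theorem, in which asymptotic notation refers to $n\to\infty$ with $\epsilon$ fixed.

**Theorem 2** *Fix $0<\epsilon\le\frac12$. Run the stochastic EGA on $MAX_{0s1s}$ with an even sample size $S\ge4000\,n^2\ln n$, from a point $\mathbf y^0$ chosen uniformly in $[\frac12-\epsilon,\frac12+\epsilon]^n$. With probability $\Omega(1)$, it samples the optimum $\vec1$ within $O(\sqrt n\log n)$ iterations, and hence in time $O(S\sqrt n\log n)$.*

The sample size used in [7] is $n^{2+\epsilon}$. Rounded up to an even integer, it is admissible for all large $n$ and gives time $O(n^{5/2+\epsilon}\log n)$. This is $O(n^{3+\epsilon})$, so Theorem 2 contains Juels' theorem. The smallest admissible $S$ gives time $O(n^{5/2}\log^2n)$.

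### 4.2 Proof of theorem: the deterministic EGA

Let $b_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$, the probability that a sum of $k$ independent fair signs lies in $\{0,1\}$. We need the familiar estimates
$$\frac1{\sqrt{2(k+1)}}\le b_k\le\frac1{\sqrt{k+1}}. \tag{2}$$
(To check them, note that $b_{2r-1}=b_{2r}$ and $b_{2r+2}=\frac{2r+1}{2r+2}b_{2r}$. Thus $4r\,b_{2r}^2$ increases from the value 1 at $r=1$, and $(2r+1)b_{2r}^2$ decreases from the value 1 at $r=0$.)

**Lemma 3** *If $\|\mathbf w\|\ge\frac n2+2\sqrt n+1$, then $\beta_i\ge\frac1{5\sqrt n}$ for every $i$.*

**Proof.** Take $x$ and $x'$ as in the definition of $\beta_i$, and put
$$D=\sum_{j\ne i}(x_j-x_j'),\qquad Z=\sum_{j\ne i}(x_j+x_j'-1),\qquad K=\sum_{j\ne i}|x_j-x_j'|.$$
The numbers $a=\|x\|-\frac n2$ and $a'=\|x'\|-\frac n2$ have difference $D+1$ and sum $Z$. Since $|a|-|a'|$ has the sign of $(a-a')(a+a')$,
$$\operatorname{sgn}(f(x)-f(x'))=\operatorname{sgn}(D+1)\cdot\operatorname{sgn}Z.$$

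Condition on the vector $x+x'$. This fixes $Z$ and $K$, and makes $D$ a sum of $K$ independent fair signs. By symmetry the events $D\ge2$ and $D\le-2$ cancel, so $\operatorname{sgn}(D+1)$ has conditional mean $b_K$. Therefore
$$\beta_i=E[b_K\operatorname{sgn}Z]. \tag{3}$$

Let $\mu=E[Z]=2(\|\mathbf w\|-w_i)-(n-1)\ge4\sqrt n$. We always have $\operatorname{sgn}Z\ge1-2|Z-\mu|/\mu$, because $Z\le0$ forces $|Z-\mu|\ge\mu$. Using (2), the bound $K\le n-1$, and the Cauchy–Schwarz inequality, we get
$$\beta_i\ \ge\ E[b_K]-\frac2\mu E\big[b_K|Z-\mu|\big]\ \ge\ \frac1{\sqrt{2n}}-\frac2\mu\sqrt{\operatorname{Var}(Z)\,E\Big[\frac1{K+1}\Big]}. \tag{4}$$

The product under the last square root is at most 1. Indeed, $K$ is a sum of independent Bernoulli variables with means $d_j=2w_j(1-w_j)$, and $\operatorname{Var}(Z)$ equals their total $\kappa=\sum_{j\ne i}d_j$. For $0\le s\le1$ we have $E[s^K]=\prod_{j\ne i}(1-d_j(1-s))\le e^{-\kappa(1-s)}$. Integrating the generating function, as in [2], gives
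$$\operatorname{Var}(Z)\,E\Big[\frac1{K+1}\Big]=\kappa\int_0^1E[s^K]\,ds\le1-e^{-\kappa}\le1.$$
So (4) yields $\beta_i\ge\frac1{\sqrt{2n}}-\frac1{2\sqrt n}\ge\frac1{5\sqrt n}$. $\square$

### 4.3 Proof of theorem: the stochastic EGA

**Proof of Theorem 2.** Let $n$ be large. With probability $\Omega(1)$,
$$\|\mathbf y^0\|\ge\tfrac n2+3\sqrt n\qquad\text{and}\qquad y_i^0\ge\tfrac1n\ \text{ for all }i. \tag{5}$$
The first condition has probability $\Omega(1)$ by the Central Limit Theorem, since $\|\mathbf y^0\|$ has mean $\frac n2$ and standard deviation $\epsilon\sqrt{n/3}$. The second is automatic if $\epsilon<\frac12$. If $\epsilon=\frac12$, it has probability $(1-\frac1n)^n\ge\frac14$, and given it the coordinates are independent and uniform on $[\frac1n,1]$, which only makes the first condition more likely.

Fix $\mathbf y^0$ satisfying (5), and let $\mathbf y^t$ be the point after $t$ iterations. Put
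$$\gamma=\frac1{10\sqrt n},\qquad T=\lceil40\sqrt n\ln n\rceil,\qquad u_i^t=\min\{y_i^t,\,1-\tfrac1n\}.$$
Call step $t$ *good* if
$$y_i^{t+1}\ge u_i^t+\gamma u_i^t(1-u_i^t)\quad\text{for all }i.$$

Condition on any history in which all steps before $t$ are good. No $u_i$ has decreased, so $\frac1n\le u_i^t\le1-\frac1n$ for all $i$, and
$$\|\mathbf y^t\|\ge\|\mathbf u^0\|\ge\|\mathbf y^0\|-1\ge\tfrac n2+2\sqrt n+1.$$
By Lemma 3 and (1), Lemma 1 applies to each position $i$ with $u=u_i^t$. Since $u(1-u)\ge\frac1{2n}$, step $t$ fails to be good with probability at most $ne^{-S/(2000n^2)}\le\frac1n$. Hence steps $0,\ldots,T-1$ are all good with probability at least $1-T/n=1-o(1)$.

Suppose that they are. Replacing $u$ by $u+\gamma u(1-u)$ multiplies the odds $u/(1-u)$ by
$$\frac{1+\gamma(1-u)}{1-\gamma u}\ge1+\gamma.$$
So the odds of $u_i^t$, initially at least $\frac1{n-1}$, grow by a factor of at least $1+\gamma$ per step until they reach their cap $n-1$, where they remain. As $(1+\gamma)^T\ge e^{\gamma T/2}\ge n^2$, we have $y_i^T\ge1-\frac1n$ for every $i$.

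Each sample from $\mathbf y^T$ now equals $\vec1$ with probability at least $(1-\frac1n)^n\ge\frac14$. The next iteration therefore finds $\vec1$ with probability at least $1-(\frac34)^S$, after at most $(T+1)S$ evaluations in all. $\square$

## 5 Concluding remarks and open problems

Identity (3) shows how little separates $MAX_{0s1s}$ from a linear problem. For OneMax, the same calculation gives $\beta_i=E[b_K]$. The second optimum contributes only the factor $\operatorname{sgn}Z$, and when $\mu=E[Z]$ is positive, this factor costs at most $2/\mu$, whatever the individual $w_j$ may be.

The proof gives success probability $1-o(1)$ from every initial point satisfying (5), so the constant in Theorem 2 comes entirely from the initialization. It would be interesting to have an equally short argument for a start at the exact center of the hypercube, where sampling noise must create the lead. We have also made no attempt to find the smallest workable sample size.

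Finally, Theorem 2, like the theorem it reproves, concerns binary tournaments. We make no claim about the point-push variant discussed in [7, section 5.3]. An analogue of (3) for larger tournaments would be a natural first step toward analyzing it.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

[2] M.T. Chao and W.E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association*, 67:429–431, 1972.

[3] B. Doerr. The runtime of the compact genetic algorithm on jump functions. arXiv:1908.06527, 2019.

[4] S. Droste. A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5(3):257–283, 2006.

[5] T. Friedrich, T. Kötzing, M. Krejca, and A.M. Sutton. The benefit of sex in noisy evolutionary search. arXiv:1502.02793, 2015.

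[6] A. Juels. *Topics in Black-box Combinatorial Optimization.* PhD thesis, U.C. Berkeley, 1996.

[7] A. Juels. The equilibrium genetic algorithm. Manuscript, June 1998.

[8] H. Mühlenbein and G. Paaß. From recombination of genes to the estimation of distributions I. Binary parameters. In *Parallel Problem Solving from Nature IV*, pages 178–187. Springer, 1996.

[9] F. Neumann, D. Sudholt, and C. Witt. A few ants are enough: ACO with iteration-best update. In *Proceedings of GECCO 2010*, pages 63–70. ACM, 2010.

[10] D. Sudholt and C. Witt. Update strength in EDAs and ACO: How to avoid genetic drift. arXiv:1607.04063, 2016.
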